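# The Robbins–Monro method for regular regression functions with positive divergence

Claude

*Autonomous unpublished manuscript*

In Section 1, one deterministic sequence of gain matrices is constructed with which the Robbins–Monro process in $\mathbb R^r$ converges almost surely to the root of every regular regression function with positive divergence. The starting point is arbitrary and the errors have bounded variance. "Regular" means of class $C^2$, with bounded Jacobian, inverse Jacobian and second derivative. In Section 2, the Jacobians are confined to a given open or closed set of nonsingular matrices. One gain sequence then serves all regular functions if and only if the convex hull of the set omits zero. In Section 3, this restriction is removed for linear systems with $r\ge2$, at the price of a weaker mode of convergence.

## 0. Introduction and summary

We wish to find the root $\Theta$ of $M(x)=\alpha$, where $M:\mathbb R^r\to\mathbb R^r$ is an unknown regression function. Put $F=M-\alpha$. At step $n$ we observe $y_n=M(x_n)+\xi_n$ and set

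$$x_{n+1}=x_n-A_n(y_n-\alpha)=x_n-A_n\big(F(x_n)+\xi_n\big).\tag{1}$$

The *gains* $A_n$ are $r\times r$ matrices fixed before the experiment. For $r=1$, Robbins and Monro [1] need to know on which side of the root $F$ is positive. For $r>1$, this knowledge has usually been replaced in one of two ways:

1° The mean step is assumed to lead towards the root, as measured by a Lyapunov function (Blum [2]). For a linear system and scalar gains, the exact conditions require the eigenvalues to lie in a half-plane (Chen, Duan, Mei and Bullo [4]).

2° Further observations are taken at each step. For a linear system with a symmetric, possibly indefinite matrix, Dupač [3, Section 3] uses the observed residual as the level of a second observation. This squares the matrix and gives a mean square error $O(1/n)$. Ruppert [5] treats nonlinear systems by estimating the Jacobian from additional observations.

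Dupač's scheme raises the question of when the second observation is really needed. How little must be known about $F$ for the plain recursion (1) to converge, if the gains may be arbitrary matrices?

We show that, for regular $F$, the sign of $\operatorname{div}F$ is enough, and convergence is global (Theorem 1). No monotonicity, symmetry or stability is assumed. Under known uniform bounds, including decay of $F''$ at infinity, the mean square error is $O(1/n)$ (Theorem 2). Theorem 3 gives the exact criterion for classes defined by an open or closed set of admissible Jacobians. Such a nonlinear class can be solved by one gain sequence as soon as its linear members can. The class of all nonsingular symmetric matrices fails the criterion. Nevertheless, for $r\ge2$, one gain sequence solves all nonsingular linear systems along a fixed set of steps of density one (Theorem 4). These are existence theorems, and we make no claim of practical efficiency.

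Several ideas come from elsewhere. A linear differential equation with negative trace can be stabilized by adding fast oscillations or rotations (Meerkov [6]; Arnold, Crauel and Wihstutz [7]; Crauel, Damm and Ilchmann [8]; see [9] for nonlinear equations). There the added terms are centred at a known equilibrium. Here the rotation about an unknown root must be produced from the observations themselves. We produce it with commutators, as is done in extremum seeking [10], and then average over level surfaces, as in the theory of perturbed Hamiltonian systems [11]. Section 3 uses the combination of commutators and polynomial approximation familiar from ensemble control [12]. The closest result on gains alone that we know is due to Shugart and Altschuler [13], who solve convex-concave saddle problems with steps of varying sign and exact observations.

Throughout, the errors satisfy, for some finite $S$,

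$$E[\xi_n\mid\text{past}]=0,\qquad E[\|\xi_n\|^2\mid\text{past}]\le S^2.\tag{2}$$

A gain sequence *solves* $F$ if $x_n\to\Theta$ almost surely for every $x_1$ and all errors satisfying (2). Gains are deterministic unless stated otherwise. Random gains are drawn in advance and belong to the past in (2). We write $b_n=E\|x_n-\Theta\|^2$ and use the Euclidean and operator norms. The coordinate vectors are $e_1,\dots,e_r$.

Two classical facts will be used.

*Hadamard's theorem.* A $C^1$ map of $\mathbb R^r$ whose Jacobian is everywhere invertible, with bounded inverse, is a diffeomorphism of $\mathbb R^r$.

*Doeblin's theorem.* Suppose that the $m_0$-step transition probabilities of a Markov chain all dominate $\beta\sigma$, where $\beta>0$ and $\sigma$ is a fixed probability measure. If $\nu$ is an invariant probability measure and $h$ is bounded, then $|Eh(X_m)-\int h\,d\nu|\le2(1-\beta)^{\lfloor m/m_0\rfloor}\sup|h|$ for every starting point.

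## 1. Regression functions with positive divergence

*Assumption* (I₁): $F$ is of class $C^2$, its Jacobian $F'$ is everywhere nonsingular, and $F'$, $(F')^{-1}$, $F''$ are bounded.

We call such an $F$ *regular*. By Hadamard's theorem it has a unique root, and both $F$ and $F^{-1}$ are Lipschitz. Put $U_\rho=\{x:\|F(x)\|\le\rho\}$, and let $\bar J(\rho)$ be the mean value of $F'$ over $U_\rho$.

*Assumption* (II₁): For every $\delta>0$, $\ \inf_{\rho\ge\delta}\int_{U_\rho}\operatorname{div}F\,dx>0$.

*Assumption* (III₁): $\operatorname{div}F(\Theta)>0$.

Both hold if the divergence is everywhere positive. We note one consequence. For small $\rho$, the trace of $\bar J(\rho)$ is close to $\operatorname{div}F(\Theta)$. For the other $\rho$, apply (II₁) and the bound $\operatorname{vol}U_\rho\le\text{const}\cdot\rho^r$. This gives a constant $c_F>0$ with

$$\operatorname{tr}\bar J(\rho)\ge c_F\min(1,\rho^{-r})\qquad\text{for all }\rho>0.\tag{3}$$

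**Theorem 1.** *For each $r$ there is a sequence of gains $A_n\to0$ which solves every $F$ satisfying* (I₁), (II₁) *and* (III₁).

*Remark.* The gains depend on $r$ alone. For instance, the same gains solve $F(x)=x$ and $F(s,t)=(2s+\sin t,\,-t+\sin s)$, although the root of the latter is a saddle point of $\dot x=-F(x)$. Gains of the form $a_nD$ with $a_n>0$ cannot even solve both of the linear systems with matrices $I$ and $\operatorname{diag}(2,-1)$. Indeed, one of the matrices $D$, $D\operatorname{diag}(2,-1)$ has a real eigenvalue $\le0$. We do not know whether (II₁) can be omitted for $r\geq2$.

The proof consists of three lemmas. A *program* is a finite list of matrices $w=(B_1,\dots,B_p)$. Its *path* from $x$ is the solution of

$$z(0)=x,\qquad \dot z=-B_iF(z)\quad(i-1<t<i,\ \ i=1,\dots,p).$$

Let $L\ge1$, let $D$ be a matrix, and let $0<R\le\infty$. We say that a $C^2$ map $F$ is of *type* $(L,D,R)$ if

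(a) $\|F'\|\le L$ and $\|(F')^{-1}\|\le L$ everywhere;

(b) $\|F(x)\|\,\|F''(x)\|\le L$ whenever $\|F(x)\|\le2R$;

(c) $\operatorname{tr}(D\bar J(\rho))\ge1/L$ for all finite $\rho$ with $0<\rho\le R$.

**Lemma 1.** *Given $L$, $D$ and $\varepsilon>0$, there is a program with the following property. For every $R$, every $F$ of type $(L,D,R)$ and every $x$ with $\|F(x)\|\le R$, the path from $x$ satisfies*

$$\max_t\|F(z(t))\|\le2\|F(x)\|,\qquad\|F(z(p))\|\le\varepsilon\|F(x)\|.\tag{4}$$

*Proof.* If $r=1$, then $F'$ has constant sign and $DF'\ge|D|/L>0$. The program $(tD)$ with $t$ large then suffices. Let $r\ge2$.

It is enough to obtain (4) for one $\varepsilon<1$, since the program can be repeated. If $F(x)=0$, the path is constant. If $\rho=\|F(x)\|>0$, the map $z\mapsto F(\rho z)/\rho$ is of type $(L,D,1)$, and its paths are those of $F$ divided by $\rho$. We may therefore suppose that $R=1$ and that $x$ lies on $\Sigma=\{\|F\|=1\}$.

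Put $V=\frac12\|F\|^2$ and $h=\langle\nabla V,DF\rangle$, where $DF$ is the product of the matrix $D$ and the vector $F$. On the shell $\{\frac12\le\|F\|\le2\}$, the functions $F''$, $\nabla V$, $V''$, $h$, $\nabla h$ are bounded in terms of $L$ and $D$. The shell contains the ball of radius $1/(2L)$ about each point of $\Sigma$. All constants below, including those in $O(\cdot)$, depend only on $r,L,D$ and on choices already made. They never depend on $F$ or $x$.

1° *Motions along the level surfaces.* For a skew-symmetric matrix $W$, let $\varphi_W$ be the time-one map of

$$\dot z=W\nabla V(z).\tag{5}$$

This flow preserves $V$ and has zero divergence. By Liouville's theorem, it preserves the probability measure $\nu$ on $\Sigma$ proportional to $dA/\|\nabla V\|$, where $dA$ is surface area. We have $\varphi_W^{-1}=\varphi_{-W}$. By the variational equations, the derivatives of $\varphi_W(z)$ with respect to $z$ and $W$ are bounded for $z$ in the shell and $\|W\|\le1$.

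The divergence theorem and (c) give

$$\int_\Sigma h\,\frac{dA}{\|\nabla V\|}=\int_{U_1}\operatorname{tr}(DF')\,dx\ge\frac{\operatorname{vol}U_1}{L}.$$

Let $\omega$ be the volume of the unit ball. By (a), $\operatorname{vol}U_1\ge L^{-r}\omega$, the area of $\Sigma$ is at most $L^{r-1}r\omega$, and $\|\nabla V\|\ge1/L$ on $\Sigma$. Hence

$$\int h\,d\nu\ge3c,\qquad c=\frac{1}{3rL^{2r+1}}.\tag{6}$$

2° *Uniform mixing.* Let $W$ be uniformly distributed in the unit ball of skew-symmetric matrices. Put $y=F(x)$, and let $\sigma$ be the uniform distribution on the unit sphere. We claim that, for some constants $\kappa,\beta_0>0$, the law of $F(\varphi_Wx)$ dominates the restriction of $\beta_0\sigma$ to the cap of radius $\kappa$ about $y$.

With $J=F'(x)$, write

$$JWJ^T=uy^T-yu^T+W',\qquad u\perp y,\quad W'\text{ skew-symmetric},\quad W'y=0.$$

The correspondence $W\leftrightarrow(u,W')$ is linear and bounded in both directions. Since $\nabla V(x)=J^Ty$,

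$$F(\varphi_Wx)=y+JWJ^Ty+O(\|W\|^2)=y+u+O(\|u\|^2+\|W'\|^2).$$

Take a small constant $\tau$ and fix $W'$ with $\|W'\|\le\tau$. For $\|u\|\le\tau$, let $f(u)$ be the orthogonal projection of $F(\varphi_Wx)$ on $y^\perp$. Then $\|f(u)-u\|\le\tau/2$. Brouwer's theorem, applied to $u\mapsto a+u-f(u)$, shows that the image of $f$ contains every $a\in y^\perp$ with $\|a\|\le\tau/2$.

The map $f$ is Lipschitz with a uniform constant. So each Borel subset of this smaller ball has a preimage whose $(r-1)$-dimensional measure is at least a constant times its own. Integrate over $W'$; for $r=2$ there is nothing to integrate. The claim follows, because the projection is a bi-Lipschitz chart of the sphere near $y$.

Now consider the Markov chain $X_m=\varphi_{W_m}\cdots\varphi_{W_1}x$ on $\Sigma$, with independent $W_i$ distributed as $W$. It has $\nu$ as an invariant measure. The sphere is compact and connected, so some iterate of the fixed kernel $\beta_0\mathbf 1\{\|y-y'\|\le\kappa\}\,\sigma(dy')$ dominates $\beta\sigma$, with $\beta>0$, for all $y$. By Doeblin's theorem and (6), there is a constant $m$ such that $Eh(X_m)\ge2c$.

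The quantity $h(X_m)$ is a uniformly Lipschitz function of $(W_1,\dots,W_m)$. Rounding these matrices to a sufficiently fine finite net changes its expectation by at most $c$. We thus obtain maps $\psi_1,\dots,\psi_q$, each a composition of $m$ maps $\varphi_W$, and weights $\pi_i>0$ with sum one, such that

$$\sum_{i=1}^q\pi_i\,h(\psi_ix)\ge c\qquad(x\in\Sigma).\tag{7}$$

The weights and the matrices $W$ involved are the same for all $F$.

3° *Descent.* Let $g_t$ be the flow of $\dot z=-DF(z)$, and put $\chi_i=\psi_i^{-1}\circ g_{\pi_it}\circ\psi_i$. The maps $\psi_i^{\pm1}$ preserve $V$ and have bounded derivatives on the shell. Therefore, if $t$ is small and $z=x+O(t)$, then $\chi_iz=x+O(t)$ and

$$V(\chi_iz)=V(z)-\pi_it\,h(\psi_ix)+O(t^2).$$

By (7),

$$V(\chi_q\cdots\chi_1x)\le\tfrac12-ct+O(t^2).$$

During the whole motion $V=\frac12+O(t)$. Fix $t>0$ so small that the motion stays in $\{\frac34\le\|F\|\le\frac32\}$ and ends at a point where $V\le\frac12(1-ct)$.

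4° *Realization by a program.* The flow $g_t$ is the path of a program. It remains to approximate (5).

Let $X,Y$ be fields of the form $BF$, with constant matrices $B$. Following $X,Y,-X,-Y$ in turn, each for time $s$, is a program. It moves $z$ to

$$z+s^2(Y'X-X'Y)(z)+O(s^3),$$

and its path stays within $O(s)$ of $z$. This holds uniformly near the motion constructed in 3°. Let $F_l$ be the coordinates of $F$, and take $X=W_{ij}F_le_j$, $Y=F_le_i$. Then

$$Y'X-X'Y=W_{ij}\big(F_l\,\partial_jF_l\;e_i-F_l\,\partial_iF_l\;e_j\big).$$

The sum of these fields over $l$ and over $i<j$ is exactly $W\nabla V$. Concatenation therefore gives a program, independent of $F$, which moves $z$ to $z+s^2W\nabla V(z)+O(s^3)$.

Let $s^{-2}$ be an integer and repeat this program $s^{-2}$ times. By Gronwall's inequality, the path follows (5) over unit time with uniform error $O(s)$. Make this replacement for each of the finitely many maps $\varphi_{\pm W}$ in $\chi_q\cdots\chi_1$. For a sufficiently small fixed $s$, the resulting path stays in the shell and ends at a point where $V\le\frac12(1-ct/2)$. This proves (4) with some $\varepsilon<1$. ∎

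For a program $w=(B_1,\dots,B_p)$, let $w/N$ be the list of $pN$ gains in which each $B_i/N$ is repeated $N$ times.

**Lemma 2.** *Let $F$ be $L$-Lipschitz. Start* (1) *at $x$ with the gains $w/N$, and let $x^{(j)}$ be the point reached after $j$ steps. Put $\Delta=\max_{j\le pN}\|F(x^{(j)})-F(z(j/N))\|$, where $z$ is the path of $w$ from $x$. Then*

$$E\Delta^2\le K_1\Big(\frac{S^2}{N}+\frac{\|F(x)\|^2}{N^2}\Big),\tag{8}$$

*where $K_1$ depends only on $w$ and $L$.*

*Proof.* Let $b=\max\|B_i\|$. Along the path, $\|F\|\le e^{bLp}\|F(x)\|$. So an Euler step of length $1/N$, started on the path, has error at most $\theta=b^2Le^{bLp}\|F(x)\|/N^2$. Let $Z$ be the largest norm of the partial sums of the terms $A_n\xi_n$. Doob's inequality gives $EZ^2\le4b^2pS^2/N$. The distances $d_j=\|x^{(j)}-z(j/N)\|$ satisfy

$$d_j\le\frac{bL}{N}\sum_{i<j}d_i+pN\theta+Z.$$

Hence $\Delta\le Le^{bLp}(pN\theta+Z)$, and (8) follows. ∎

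The same bound holds conditionally on the past when the list is used at a later time.

**Lemma 3.** *Let $D_1,D_2,\dots$ be matrices. There is a sequence of gains $A_n\to0$ which solves every regular $F$ with the following property: for some $c_F>0$ and all sufficiently large $k$,*

$$\operatorname{tr}(D_k\bar J(\rho))\ge c_F\min(1,\rho^{-r})\qquad\text{for all }\rho>0.\tag{9}$$

*Proof.* We construct the gains in stages, stage $k$ beginning at step $n_k$, with $n_1=1$. Call a problem *$k$-bounded* if $F$ is $k$-Lipschitz, $S\le k$ and $\|F(x_1)\|\le k$. For such a problem,

$$E\|F(x_{n+1})\|\le(1+k\|A_n\|)\,E\|F(x_n)\|+k^2\|A_n\|.$$

Suppose that the gains before stage $k$ have been chosen. By Markov's inequality, there is $R_k\ge1$ such that

$$P\big(\|F(x_{n_k})\|>R_k\big)\le2^{-k}\tag{10}$$

for all $k$-bounded problems. Let $w_k$ be the program of Lemma 1 for $L=kR_k^r$, $D=D_k$ and $\varepsilon=2^{-k}/R_k$. Stage $k$ consists of the gains $w_k/N_k$. Let $\Delta_k$ be its deviation in the sense of Lemma 2. By (8), we can take $N_k$ so large that these gains have norm at most $1/k$ and

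$$P\big(\|F(x_{n_k})\|\le R_k,\ \Delta_k>2^{-k}\big)\le2^{-k}\tag{11}$$

for all $k$-bounded problems.

Now fix $F$, $x_1$ and the errors. For all large $k$ the problem is $k$-bounded. By regularity and (9), $F$ is also of type $(kR_k^r,D_k,R_k)$ for all large $k$. By the Borel–Cantelli lemma, almost surely only finitely many of the events in (10) and (11) occur. The second inequality in (4) then gives $\|F(x_{n_{k+1}})\|\le2\cdot2^{-k}$ for all large $k$. The first inequality in (4) gives $\|F(x_n)\|\le4\cdot2^{-k}+2^{-k-1}$ throughout stage $k+1$. Thus $F(x_n)\to0$, and so $x_n\to\Theta$. ∎

*Proof of Theorem 1.* Apply Lemma 3 with $D_k=I$, and use (3). ∎

For the order of $b_n$ we need a uniform version of the assumptions.

*Assumption* (IV₁): $F$ is of type $(L,D,\infty)$, where $L$ and $D$ are known.

**Theorem 2.** *Given $r$, $L$ and $D$, there are gains with $\|A_n\|=O(1/n)$ and a constant $K_2$ with the following property. Every $F$ satisfying* (IV₁) *is solved by these gains, and*

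$$b_n\le K_2\,\frac{S^2+\|x_1-\Theta\|^2}{n}\qquad\text{for all }n.$$

*Remark.* Assumption (IV₁) holds with $D=I$ if $\operatorname{div}F\ge1/L$ and if $\|F'\|$, $\|(F')^{-1}\|$ and $\|F\|\,\|F''\|$ are at most $L$. It also holds, with common $L$ and $D$, for all linear systems whose matrices lie in a compact set of nonsingular matrices with zero outside its convex hull. For these we obtain the order of Dupač's Theorem 7 with one observation per step and without symmetry.

*Proof.* Let $w$, of length $p$, be the program of Lemma 1 for $\varepsilon=\frac14$. For $k=0,1,\dots$, let stage $k$ consist of the gains $w/2^k$. It begins at step $n_k=1+p(2^k-1)$. Put $\gamma_k=2^kE\|F(x_{n_k})\|^2$. From (4) and (8),

$$\gamma_{k+1}\le\big(\tfrac14+4K_14^{-k}\big)\gamma_k+4K_1S^2.$$

Hence $\gamma_k\le K_3(S^2+\gamma_0)$ for all $k$. During stage $k$ we have $\|F(x_n)\|\le2\|F(x_{n_k})\|+\Delta_k$, and so

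$$E\max_{n_k\le n\le n_{k+1}}\|F(x_n)\|^2\le K_4(S^2+\gamma_0)\,2^{-k}.$$

Here $K_3$ and $K_4$ depend only on $K_1$. These bounds are summable, which gives almost sure convergence. The estimate of $b_n$ follows from $n_{k+1}\le p\,2^{k+1}$ and $L^{-1}\|x-\Theta\|\le\|F(x)\|\le L\|x-\Theta\|$. ∎

## 2. The prior knowledge that is necessary and sufficient

Let $\mathcal M$ be a nonempty set of nonsingular $r\times r$ matrices. It represents what is known about the Jacobian.

*Assumption* (I₂): $\mathcal M$ is open, or it is closed relative to the set of all nonsingular matrices.

**Theorem 3.** *Under* (I₂), *the following statements are equivalent:*

1° *One gain sequence solves every regular $F$ such that $F'(x)\in\mathcal M$ for all $x$.*

2° *One gain sequence solves every linear function $F(x)=Mx$ with $M\in\mathcal M$.*

3° *The zero matrix does not belong to the convex hull of $\mathcal M$.*

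*If 3° fails, then 2° fails even for random gains.*

*Remark.* The nonsingular symmetric matrices include $I$ and $-I$. So no choice of gains in (1) gives almost sure convergence on the class considered by Dupač. Likewise, the class in Theorem 1 cannot be enlarged by any nonsingular linear function of negative trace. The obstruction is caused by the errors. Without them, the two gains $\eta I,-\eta I$ multiply $x_n-\Theta$ by $I-\eta^2M^2$, which is a contraction for nonsingular symmetric $M$ and small $\eta$. A second-order effect of this kind is used in [13]. The proof shows that, near the root, the errors outweigh it.

*Proof.* Clearly 1° implies 2°.

Assume 3°. If $\mathcal M$ is open, so is its convex hull. Hence there is a matrix $D$ with $\operatorname{tr}(DM)>0$ on $\mathcal M$. The argument that gave (3) then gives (9) with $D_k=D$.

If $\mathcal M$ is relatively closed, the sets

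$$\mathcal M_k=\{M\in\mathcal M:\ \|M\|\le k,\ \|M^{-1}\|\le k\}$$

are compact. Choose $D_k$ with $\operatorname{tr}(D_kM)\ge1$ on $\mathcal M_k$. All Jacobians of a function in 1° lie in $\mathcal M_k$ for large $k$, so (9) holds again. In both cases Lemma 3 gives 1°.

Now suppose that $\sum_j\pi_jM_j=0$ for finitely many $M_j\in\mathcal M$ and positive weights $\pi_j$. Let the errors be independent standard normal vectors. Suppose that, with some gains, $x_n\to0$ in probability for every $F(x)=M_jx$ and every $x_1\in\{e_1,\dots,e_r\}$. We derive a contradiction.

Fix $M=M_j$. The vector $x_n$ is normal, with mean $P_nx_1$ and covariance matrix $C_n$, where $P_n$ and $C_n$ do not depend on $x_1$. Our supposition implies that $\Gamma_n=P_nP_n^T+C_n\to0$. Moreover,

$$\Gamma_1=I,\qquad\Gamma_{n+1}=G\Gamma_nG^T+AA^T,\qquad\text{where }A=A_n,\quad G=I-AM.$$

Each $\Gamma_n$ is positive definite, because $A^Tu=0$ implies $G^Tu=u$.

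Let $L=\max_j\|M_j\|$ and $\varepsilon=1/(16L^2)$. For large $n$ we have $\Gamma_n,\Gamma_{n+1}\le\varepsilon I$. Then $AA^T\le\varepsilon I$, so that $\|AM\|\le\frac14$ and $G\Gamma_nG^T\le2\varepsilon I$. Write $|A|^2=\operatorname{tr}A^TA$. Since $|\operatorname{tr}(AM)^i|\le L^2|A|^2\,4^{2-i}$ for $i\ge2$, the logarithmic series gives

$$\log\det G\ge-\operatorname{tr}(AM)-L^2|A|^2.$$

Since $\log(1+t)\ge t/2$ on $[0,1]$, we also have

$$\log\det\big(I+A^T(G\Gamma_nG^T)^{-1}A\big)\ge\log\det\Big(I+\frac{A^TA}{2\varepsilon}\Big)\ge4L^2|A|^2.$$

Now $\det\Gamma_{n+1}=(\det G)^2\det\Gamma_n\,\det\big(I+A^T(G\Gamma_nG^T)^{-1}A\big)$. Therefore

$$\log\det\Gamma_{n+1}-\log\det\Gamma_n\ge-2\operatorname{tr}(A_nM).$$

Multiply by $\pi_j$ and sum over $j$. The right side vanishes, so the finite quantity $\sum_j\pi_j\log\det\Gamma_n(M_j)$ is eventually nondecreasing. But it tends to $-\infty$, which is the required contradiction. Thus 2° implies 3°.

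For random gains, take the errors independent of the gains. Almost sure convergence for the finitely many pairs $(M_j,e_i)$ would, by Fubini's theorem, hold for almost every realization of the gains. We have just shown that it holds for none. ∎

## 3. Linear systems with an arbitrary nonsingular matrix

The last proof uses the smallness of $\Gamma_n$ at *every* late step. We now show that rare excursions away from the root remove the obstruction for linear systems, except in dimension one.

*Assumption* (I₃): $F(x)=Mx-\alpha$, where $M$ is nonsingular.

*Assumption* (II₃): $r\ge2$.

**Theorem 4.** *Suppose that* (II₃) *holds.*

1° *There are deterministic gains and a set $\mathcal N$ of positive integers of density one such that $x_n\to\Theta$ almost surely as $n\to\infty$ through $\mathcal N$.*

2° *There are random gains such that $b_n\to0$ as $n\to\infty$.*

*In each case the same gains serve for every $F$ satisfying* (I₃), *every $x_1$, and all errors satisfying* (2).

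*Remark.* Both statements are false for $r=1$. Take $M=\pm1$, $\Theta=0$, $x_1=1$ and independent standard normal errors. The mean square errors satisfy $b^\pm_{n+1}=(1\mp A_n)^2b_n^\pm+A_n^2$. By Cauchy's inequality,

$$(b^+_{n+1}b^-_{n+1})^{1/2}\ge|1-A_n^2|\,(b_n^+b_n^-)^{1/2}+A_n^2.$$

By induction $b_n^+b_n^-\ge1$, so $b_n^++b_n^-\ge2$ for every $n$. Since $x_n$ is normal, this excludes 1°. Averaging over the gains excludes 2°.

*Proof.* We may take $\Theta=0$. For a finite list of gains $A_1,\dots,A_m$, put

$$P(M)=(I-A_mM)\cdots(I-A_1M),\qquad Q(M)=\sum_{i=1}^m\|(I-A_mM)\cdots(I-A_{i+1}M)A_i\|^2.$$

By (2),

$$E\|x_{m+1}\|^2\le\|P\|^2E\|x_1\|^2+S^2Q.\tag{12}$$

Fix a compact set $\mathcal K$ of nonsingular matrices. Call a continuous matrix-valued function $G$ on $\mathcal K$ *attainable* if there are lists for which $P\to G$ and $Q\to0$ uniformly on $\mathcal K$. Uniform limits of attainable functions are attainable. So are products, because concatenating two lists gives $P=P_2P_1$ and $Q\le\|P_2\|^2Q_1+Q_2$. We shall prove that the zero function is attainable.

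(i) *Constant stretchings.* Let $\mathfrak A$ be the set of continuous functions $X$ such that $\exp(tX)$ is attainable for all real $t$. The Lie product and commutator formulas hold uniformly on $\mathcal K$. Hence $\mathfrak A$ is a uniformly closed Lie algebra. It contains each function $M\mapsto BM$, as we see by taking $N$ gains equal to $-tB/N$.

For arbitrary vectors $a_i,c_i$ $(i=0,1,2)$, put $u_{ij}=a_ic_j^TM$ and $\mu_{ij}=\operatorname{tr}u_{ij}$. Then $u_{ij}u_{kl}=\mu_{kj}u_{il}$. Expanding the three inner commutators verifies the identity

$$2\mu_{00}\,[u_{21},u_{12}]=[[u_{20},u_{01}],u_{12}]-[[u_{11},u_{22}],u_{00}]+[[u_{02},u_{10}],u_{21}].\tag{13}$$

Let $\mathfrak L_d\subset\mathfrak A$ be the span of the iterated commutators $[B_1M,[B_2M,\dots[B_{d-1}M,B_dM]\dots]]$. Matrices of rank one span all matrices. So (13) shows that $\ell\,\mathfrak L_2\subset\mathfrak L_3$ for every linear scalar function $\ell(M)$. Since $\ell\,[BM,X]=[BM,\ell X]$, induction gives $\ell\,\mathfrak L_d\subset\mathfrak L_{d+1}$ for all $d\ge2$.

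Thus $\mathfrak A$ contains $q(M)[BM,B'M]$ for every polynomial $q$. By the Weierstrass theorem, the same holds for every continuous $q$. Any constant matrix can be written as $C=\sum_{i,j}(CM^{-1})_{ij}\,e_ie_j^TM$. Consequently $\mathfrak A$ contains all commutators of constant matrices, and in particular $e_1e_1^T-e_2e_2^T$. Hence the constants

$$T=\operatorname{diag}(t,t^{-1},1,\dots,1)\qquad(t>0)$$

and their inverses are attainable.

(ii) *A large step with a small final error.* Take a list approximating $T$, then the single gain $e_1v^T$, then a list approximating $T^{-1}$. As the two approximations improve,

$$P\to T^{-1}(I-e_1v^TM)T=I-e_1v^TM\,T/t,\qquad Q\to\|T^{-1}e_1v^T\|^2=\|v\|^2/t^2.$$

Let $t\to\infty$. Then $T/t\to e_1e_1^T$, and so $\operatorname{diag}(1-v^TMe_1,1,\dots,1)$ is attainable.

Multiply these functions for $v=\pm\eta e_i$, $i=1,\dots,r$, where $\eta=1/\max_{\mathcal K}\|M\|$. The first diagonal entry becomes $\prod_i(1-\eta^2M_{i1}^2)$. It lies in $[0,1)$, because the first column of $M$ is not zero. By compactness, the powers of this product tend uniformly to $\operatorname{diag}(0,1,\dots,1)$. The same argument applies to each coordinate. The product of the $r$ limits is zero, which is therefore attainable.

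(iii) *The gain sequences.* For each $k$, choose a list, of length $m_k$ say, such that $\|P\|^2\le2^{-k}$ and $Q\le2^{-k}$ on $\mathcal K_k=\{M:\|M\|\le k,\ \|M^{-1}\|\le k\}$. Use these lists in order, separated by runs of zero gains. During such a run the process rests.

Let $\beta_k$ be the mean square error after the $k$-th list. By (12), $\beta_k\le2^{-k}(\beta_{k-1}+S^2)$ as soon as $M\in\mathcal K_k$. Hence $\beta_k\le K_52^{-k}$, where $K_5$ depends on $M$, $x_1$ and $S$, but not on the lengths of the runs. The resting positions therefore tend to zero almost surely. Choose the runs so long that the resting times have density one. This proves 1°.

For 2°, choose $\Lambda_k\ge1$ such that, for $M\in\mathcal K_k$, the mean square error at every step of the $k$-th list is at most $\Lambda_k(\beta_{k-1}+S^2)$. Divide time into consecutive windows of lengths $m_k+l_k$, with integers $l_k\ge2^km_k\Lambda_k$. In the $k$-th window, start the $k$-th list after a delay uniformly distributed on $\{1,\dots,l_k\}$, and use zero gains otherwise.

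At a given step $n$ of this window, the list is in progress with probability at most $m_k/l_k$. Conditioning on the gains, we obtain for large $k$

$$b_n\le2K_52^{-k}+2^{-k}(K_5+S^2).$$

The right side tends to zero. ∎

## References

[1] *H. Robbins, S. Monro*: A stochastic approximation method, Ann. Math. Statist. 22 (1951), 400–407.

[2] *J. R. Blum*: Multidimensional stochastic approximation methods, Ann. Math. Statist. 25 (1954), 737–744.

[3] *V. Dupač*: Notes on stochastic approximation methods, Czechoslovak Math. J. 8 (1958), 139–149.

[4] *G. Chen, X. Duan, W. Mei, F. Bullo*: Linear stochastic approximation algorithms and group consensus over random signed networks: a technical report with all proofs, arXiv:1708.06851.

[5] *D. Ruppert*: A Newton–Raphson version of the multivariate Robbins–Monro procedure, Ann. Statist. 13 (1985), 236–245.

[6] *S. M. Meerkov*: Principle of vibrational control: theory and applications, IEEE Trans. Automat. Control 25 (1980), 755–762.

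[7] *L. Arnold, H. Crauel, V. Wihstutz*: Stabilization of linear systems by noise, SIAM J. Control Optim. 21 (1983), 451–461.

[8] *H. Crauel, T. Damm, A. Ilchmann*: Stabilization of linear systems by rotation, J. Differential Equations 234 (2007), 412–438.

[9] *R. Bellman, J. Bentsman, S. M. Meerkov*: On vibrational stabilizability of nonlinear systems, J. Optim. Theory Appl. 46 (1985), no. 4.

[10] *H.-B. Dürr, M. S. Stanković, C. Ebenbauer, K. H. Johansson*: Lie bracket approximation of extremum seeking systems, Automatica 49 (2013), 1538–1552.

[11] *M. I. Freidlin, A. D. Wentzell*: Random Perturbations of Dynamical Systems, 3rd ed., Springer, 2012.

[12] *J.-S. Li, N. Khaneja*: Ensemble control of Bloch equations, IEEE Trans. Automat. Control 54 (2009), 528–536.

[13] *H. Shugart, J. M. Altschuler*: Negative stepsizes make gradient-descent-ascent converge, arXiv:2505.01423.
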